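\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Rea}{\operatorname{Re}}

\title{Completability of control systems with compact resolvent\\ and the moment problem of exact null controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear control systems in Banach spaces with compact resolvent, admissible control operator and separable input space, we prove that after a generic bounded feedback every attainable state lies in the closed span of the generalized eigenvectors. Hence such a system is approximately controllable if and only if it is spectrally controllable and completable. For completable systems in Hilbert spaces with finitely many inputs and resolvent in a Schatten class, a small complex Gaussian feedback almost surely reduces exact null controllability from smooth states to a moment problem, which is solved by an absolutely convergent biorthogonal series.
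\end{abstract}

\section{Introduction}\label{sec:intro}

In finite dimensions controllability is decided mode by mode. In infinite dimensions controllability of all modes, called spectral controllability, is still necessary for approximate controllability, for exact null controllability and for complete stabilizability. It is sufficient for approximate controllability if the generalized eigenvectors are complete \cite{Fattorini,BT}, and completeness is also the starting point of the moment method \cite{FR,AI}. Without completeness the spectral condition may say nothing, since a generator with compact resolvent can have no eigenvalues.

This difficulty is familiar for the time-delay systems
\begin{equation}\label{eq:delay}
\dot z(t)-A_{-1}\dot z(t-1)=\int_{-1}^0\big[A_2(\theta)\dot z(t+\theta)+A_3(\theta)z(t+\theta)\big]\dd\theta+Bu(t)
\end{equation}
with square integrable kernels and state space $M_2=\CC^n\times L^2(-1,0;\CC^n)$. Their theory also offers a remedy. A feedback does not change the attainable states, but it does change the eigenvectors, and a system is called \emph{completable} if some feedback makes the generalized eigenvectors complete.

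Manitius \cite{Manitius} proved that a retarded system is approximately controllable if and only if it is spectrally controllable and completable. Neutral systems are treated in \cite{Salamon}, and a general criterion of completeness for (\ref{eq:delay}) is given in \cite{VLY}. Rabah and Sklyar \cite{RS} used a preliminary feedback to solve the problem of exact controllability of neutral systems by the moment method. Barkhayev, Rabah and Sklyar \cite{BRS} put forward completability as the property which links complete stabilizability with exact null controllability. For a class of completable retarded systems with one input they proceed in three stages: a feedback makes the eigenvectors complete and the spectrum simple, the steering condition is written as a moment problem, and the control is sought as a biorthogonal series.

All these results use the characteristic matrix of (\ref{eq:delay}), an explicit entire function of exponential type. For other operators, the completeness theorems known to us assume closeness to a selfadjoint or normal operator, or restrict the growth of the resolvent; see \cite{GK,BY,Baranov,KVL}. Eigenvalues of rank one perturbations of general quasinilpotent operators have been studied (see \cite{BK} and the references there), but we know of no completeness theorem in that generality. It is therefore natural to ask which systems are completable, and whether the approach of \cite{Manitius,BRS} is tied to delay equations.

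We answer the first question for every system in a Banach space with compact resolvent, admissible control operator and separable input space. No bound on the growth of the resolvent is needed. Let $\R$ be the closure of the set of attainable states and $V(\A)$ the closed span of the generalized eigenvectors of the generator $\A$. Theorem~\ref{thm:main} states that
$$
V(\A+\B F)=\overline{\R+V(\A)}\qquad\mbox{for a generic bounded feedback }F,
$$
and that no bounded feedback gives a larger subspace. It follows that the theorem of Manitius holds for all these systems, and so does Heymann's reduction to one input \cite{Heymann}. The same proof shows that a compact quasinilpotent operator can be made complete by a perturbation of rank at most $m$ if and only if it has a cyclic set of $m$ vectors.

We then consider systems in Hilbert spaces with finitely many inputs and resolvent in a Schatten class. These include (\ref{eq:delay}). After an explicit complex Gaussian feedback, almost surely every state attained by a smooth compactly supported control has an absolutely convergent expansion in eigenvectors (Theorem~\ref{thm:random}). As a consequence, the three stages of \cite{BRS} can be carried out for every system of this class which is exactly null controllable from smooth states, at the price of a factor two in the control time (Theorem~\ref{thm:null}). The theorem identifies what has to be added to spectral controllability. We do not claim that the additional conditions follow from complete stabilizability.

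The proofs borrow two ideas. The first comes from the theorems of Frostman on inner functions and of Nevanlinna on exceptional values \cite{Frostman,Nevanlinna}: averaging Jensen's formula over a parameter shows that a typical member of a family of functions has as many zeros as possible. Lyons and Zhai \cite{LZ} used this principle to construct uniqueness sets for Bergman and Fock spaces. The second is the bound for residues through the area of a pseudospectrum, which Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} applied to matrices perturbed by a full Gaussian matrix. Here the space is infinite-dimensional and the perturbation has to pass through the given inputs.

Sect.~\ref{sec:pre} fixes the setting and finds the obstruction to completability. In Sect.~\ref{sec:ext} we study feedbacks which produce almost the largest possible number of eigenvalues. The main result, its corollaries and examples are in Sect.~\ref{sec:main}. Sect.~\ref{sec:moment} deals with random feedbacks and the moment problem.

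\section{Preliminaries}\label{sec:pre}

Let $X$ and $U$ be complex Banach spaces, $U$ being separable. We consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=\A x(t)+\B u(t),\qquad t\ge0,
\end{equation}
where $\A$ generates a $C_0$-semigroup in $X$ and $\B$ is admissible. This means that $\B$ is bounded from $U$ to the extrapolation space $X_{-1}$ and that
$$
\Phi_Tu=\int_0^T\e^{\A t}\B u(t)\dd t
$$
is bounded from $L^2(0,T;U)$ to $X$. Every $\B\in\Lin(U,X)$ is admissible. The system is called real if it is the complexification of a system in real spaces.

We put $G(\lambda)=(\lambda I-\A)^{-1}$ and $W(\lambda)=G(\lambda)\B\in\Lin(U,X)$. The resolvent identity gives
\begin{equation}\label{eq:res}
W(\lambda)=W(\mu)+(\mu-\lambda)G(\lambda)W(\mu)=W(\mu)+(\mu-\lambda)G(\mu)W(\lambda).
\end{equation}
We use the following standard facts \cite{Weiss,Staffans}, which are elementary for bounded $\B$. One has $\|W(\lambda)\|\to0$ as $\lambda\to+\infty$. For $F\in\Lin(X,U)$, the substitution $u=Fx+v$ gives a system of the same kind with the same trajectories. Its generator $\A_F$ is the part of $\A+\B F$ in $X$. We mark the objects associated with it by the letter $F$. For large $\lambda$,
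\begin{equation}\label{eq:fb}
W_F(\lambda)=W(\lambda)\big(I-FW(\lambda)\big)^{-1},\qquad G_F(\lambda)=G(\lambda)+W_F(\lambda)FG(\lambda).
\end{equation}
Applying two feedbacks in succession is the same as applying their sum.

Throughout the paper we assume:
\begin{itemize}
\item[(D)] $G(\lambda)$ is meromorphic in $\CC$, its principal parts have finite rank, and the operators $W(\lambda)$ are compact.
\end{itemize}
This holds whenever the resolvent is compact; to see that $W(\lambda)$ is compact, let $\mu\to+\infty$ in (\ref{eq:res}). The condition on $G$ in (D) means that $I-zG(\mu)$ is Fredholm for all $z\in\CC$. Since $G_F(\mu)-G(\mu)$ is compact, every closed-loop system satisfies (D). The identities $W_F(I-FW)=W$ and $G_F=G+W_FFG$ then hold between meromorphic functions in $\CC$.

The attainable set at time $T$ is the range $\R_T$ of $\Phi_T$, and $\R$ denotes the closure of $\bigcup_T\R_T$. By uniqueness for the Laplace transform, $\R$ is the closed span of the ranges of $W(\lambda)$. Here $\lambda$ may run over all regular points or only over the large real ones. Thus $\R$ is not changed by feedback, by (\ref{eq:fb}), and it is invariant under $G(\lambda)$, by (\ref{eq:res}). We write $V(\A)$ for the \emph{closed} span of the generalized eigenvectors of $\A$.

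Let $P$ be the Riesz projection for a finite set of eigenvalues, and let $A_P$ be the restriction of $\A$ to $PX$. By (\ref{eq:res}),
\begin{equation}\label{eq:proj}
PW(\lambda)=(\lambda I-A_P)^{-1}B_P,\qquad B_P=(\mu I-A_P)PW(\mu),
\end{equation}
and this function is the sum of the principal parts of $W$ at the chosen eigenvalues. For bounded $\B$ one has $B_P=P\B$.

\begin{definition}
The system (\ref{eq:sys}) is called
\begin{itemize}
\item \emph{approximately controllable} if $\R=X$;
\item \emph{spectrally controllable} if all the pairs $(A_P,B_P)$ are controllable;
\item \emph{exactly null controllable} from $Y\subset X$ at time $T$ if $\e^{\A T}Y\subset\R_T$;
\item \emph{completely stabilizable} if for each $\omega>0$ there is $F\in\Lin(X,U)$ with $\|\e^{\A_Ft}\|=O(\e^{-\omega t})$;
\item \emph{completable} if $V(\A_F)=X$ for some $F\in\Lin(X,U)$.
\end{itemize}
\end{definition}

A property holds for \emph{generic} $F$ if it holds on a dense $G_\delta$ subset of $\Lin(X,U)$ in the operator norm. In particular, it then holds for feedbacks of arbitrarily small norm.

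\begin{lemma}\label{lem:inv}
For every $F\in\Lin(X,U)$,
\begin{equation}\label{eq:inv}
\overline{\R+V(\A_F)}=\overline{\R+V(\A)}.
\end{equation}
The system is spectrally controllable if and only if $V(\A)\subset\R$, and this property is not changed by feedback.
\end{lemma}

\begin{proof}
The operators $G_F(\lambda)-G(\lambda)$ map $X$ into $\R$. Integrating over a small circle, we see that so does the difference of the Riesz projections of $\A_F$ and $\A$ at any point. This gives (\ref{eq:inv}).

By (\ref{eq:proj}), the controllable subspace of $(A_P,B_P)$ is $P\R$. Since $P\R\subset\R$, it equals $PX$ if and only if $PX\subset\R$. The last assertion follows from (\ref{eq:inv}).
\end{proof}

\section{The characteristic function and extremal feedbacks}\label{sec:ext}

In this section $U=\CC^m$, and $W$ is any meromorphic function in $\CC$ with values in $\Lin(\CC^m,X)$ such that
\begin{equation}\label{eq:zero}
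W(z_i)\to0\quad\mbox{for some sequence of regular points }z_i.
\end{equation}
The sequence may be constant. For $F\in\Lin(X,\CC^m)$ we introduce the characteristic function
$$
d_F(z)=\det\big(I-FW(z)\big).
$$
By (\ref{eq:zero}) it is not identically zero, so $W_F=W(I-FW)^{-1}$ is meromorphic. We only use radii $r>1$ for which $W$ has no pole on $|z|=r$, and we put
$$
N(r,F)=\frac1{2\pi}\int_0^{2\pi}\log|d_F(r\e^{i\theta})|\dd\theta,\qquad S(r,j)=\sup_{\|F\|\le j}N(r,F),\quad j\in\mathbb N.
$$
Both quantities are finite.

\begin{definition}
A feedback $F$ is called \emph{extremal} if
$$
\liminf_{r\to\infty}\frac{S(r,j)-N(r,F)}{\log r}\le0\qquad\mbox{for every }j\in\mathbb N.
$$
\end{definition}

For the system (\ref{eq:sys}), Jensen's formula shows that $N(r,F)$ is, up to a constant, the difference of the integrated counting functions of the spectra of $\A_F$ and $\A$. Thus an extremal feedback puts almost as many eigenvalues as possible into a sequence of large discs. The growth of $S(r,j)$ in $r$ plays no role below.

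Recall that a polar set is a set of zero logarithmic capacity; it meets the real line in a set of measure zero \cite{Ransford}. For $u\in U$ and $g\in X^*$ we write $u\otimes g$ for the operator $x\mapsto g(x)u$.

\begin{proposition}\label{prop:ext}
\begin{itemize}
\item[\rm(a)] The extremal feedbacks form a dense $G_\delta$ set. If $X$ is the complexification of a real space, the real extremal feedbacks form a dense $G_\delta$ set among the real ones.
\item[\rm(b)] If $F$ is extremal and $H\in\Lin(X,\CC^m)$, then $F+\alpha H$ is extremal for all $\alpha\in\CC$ outside a polar set.
\item[\rm(c)] Let $F$ be extremal, $g\in X^*$ and $u\in\CC^m$. If the function $Q(z)=g(W_F(z)u)$ is entire, then $Q\equiv0$.
\end{itemize}
\end{proposition}

\begin{proof}
{\em Step 1.} The function $N(r,\cdot)$ is continuous. Indeed, if $F\to F_0$, then $d_F\to d_{F_0}$ uniformly in an annulus around $|z|=r$. By Hurwitz's theorem, in a thinner annulus $d_F$ is a product of two factors. One is a monic polynomial whose roots tend to the zeros of $d_{F_0}$ on the circle. The other converges uniformly to a function without zeros. It remains to note that the mean of $\log|z-a|$ over the circle is $\log\max(r,|a|)$, which is continuous in $a$.

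Next, $d_{F+\alpha H}(z)$ is a polynomial in $\alpha$ of degree at most $m$. Hence $\alpha\mapsto N(r,F+\alpha H)$ is subharmonic in $\CC$ and does not exceed $m\log^+|\alpha|+O(1)$. The Green function of the complement of $[-a,a]$ with pole at infinity is at most $\log(1+2|\alpha|/a)$. The maximum principle therefore gives, for all $a>0$ and $\alpha\in\CC$,
\begin{equation}\label{eq:BW}
N(r,F+\alpha H)\le\max_{-a\le t\le a}N(r,F+tH)+m\log\Big(1+\frac{2|\alpha|}{a}\Big).
\end{equation}
The last term does not depend on $r$.

{\em Step 2.} Since $S(r,j)$ increases with $j$, the set of extremal feedbacks is the intersection of the sets
$$
O_j=\big\{F:\ N(r,F)>S(r,j)-j^{-1}\log r\ \mbox{ for some }r>j\big\}.
$$
They are open by Step 1. We prove density in the real case. In the complex case one omits the word ``real'' and takes $H_2=0$.

Fix $j$, a real $F_0$ and $\varepsilon>0$. Every $F'$ with $\|F'\|\le j$ can be written as $F_0+H_1+iH_2$, where $H_1,H_2$ are real and have norms at most $c=c(j,F_0)$. By (\ref{eq:BW}) with $a=1$, $\alpha=i$, there is $H=H_1+tH_2$ with $t\in[-1,1]$ such that
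$$
N(r,F')\le N(r,F_0+H)+m\log3.
$$
We apply (\ref{eq:BW}) again, to $F_0$ and $H$, with $a=\varepsilon/(2c)$, $\alpha=1$. Taking the supremum over $F'$ we get
$$
S(r,j)\le\sup\big\{N(r,F):\ F\mbox{ real},\ \|F-F_0\|\le\varepsilon\big\}+C,\qquad C=m\log(3+12c/\varepsilon).
$$
Choose $r>j$ with $j^{-1}\log r>C$. Then $O_j$ contains a real $F$ with $\|F-F_0\|\le\varepsilon$. Baire's theorem gives (a).

{\em Step 3.} Let $F$ be extremal. Choose $r_j>j$ such that the subharmonic functions
$$
v_j(\alpha)=\frac{N(r_j,F+\alpha H)-S(r_j,j)}{\log r_j}
$$
satisfy $v_j(0)>-2^{-j}$. In a disc $|\alpha|<a$ we have $v_j\le0$ for all $j\ge\|F\|+a\|H\|$. The sum of $v_j$ over these $j$ is a decreasing limit of subharmonic functions and is finite at $0$. It is therefore finite outside a polar set. Wherever it is finite, $v_j(\alpha)\to0$, and so $F+\alpha H$ is extremal. Since $a$ is arbitrary, (b) follows.

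{\em Step 4.} In (c) we may assume $\|u\otimes g\|\le1$. The formula for the determinant of a rank one perturbation reads
$$
d_{F+\alpha\,u\otimes g}(z)=d_F(z)\big(1-\alpha Q(z)\big).
$$
The mean of $\log|1-\alpha Q|$ over $|\alpha|=1$ is $\log^+|Q|$. Averaging over $|\alpha|=1$ and $|z|=r$, we obtain for $j\ge\|F\|+1$
$$
\frac1{2\pi}\int_0^{2\pi}\log^+|Q(r\e^{i\theta})|\dd\theta\le S(r,j)-N(r,F).
$$
As $Q$ is entire, the Poisson formula bounds $\log|Q|$ in the disc $|z|\le r/2$ by three times the left-hand side. By extremality, $|Q|\le r^{1/2}$ in this disc for a sequence $r\to\infty$. Cauchy's estimates show that $Q$ is constant. Finally, $Q(z_i)\to0$ by (\ref{eq:zero}).
\end{proof}

\section{The main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let the system (\ref{eq:sys}), with admissible $\B$ and separable $U$, satisfy {\rm(D)}. Then $V(\A_F)\subset\overline{\R+V(\A)}$ for every $F\in\Lin(X,U)$, and
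\begin{equation}\label{eq:main}
V(\A_F)=\overline{\R+V(\A)}
\end{equation}
for generic $F$. For a real system, (\ref{eq:main}) holds for generic real $F$.

If $U=\CC^m$, then (\ref{eq:main}) holds for every extremal $F$. For such $F$ it also holds with $\alpha F$ in place of $F$ for all $\alpha\in\CC$ outside a polar set, in particular for almost every real gain $\alpha$.
\end{theorem}

\begin{proof}
The inclusion follows from Lemma~\ref{lem:inv}. By the same lemma, (\ref{eq:main}) is equivalent to $\R\subset V(\A_F)$. We prove this in two steps.

{\em Step 1.} Let $U=\CC^m$. Condition (\ref{eq:zero}) holds along the positive axis. Let $F$ be extremal and let $g\in X^*$ vanish on $V(\A_F)$. By (\ref{eq:proj}), the principal parts of $W_F$ take values in $V(\A_F)$. Hence $g(W_F(\cdot)u)$ is entire for every $u$, and it vanishes by Proposition~\ref{prop:ext}(c). Thus $g$ vanishes on $\R$, and $\R\subset V(\A_F)$ by the Hahn--Banach theorem. Together with parts (a) and (b) of the proposition, the latter with $H=F$, this proves all the assertions for $U=\CC^m$.

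{\em Step 2.} Let $U$ be separable. It is enough to work in a ball $\|F\|<n$. Fix a large real $\mu$ with $\|W(\mu)\|<1/n$. For $F$ in the ball, $\mu$ is a regular point of $\A_F$, and $W_F(\mu)$ has the same range as $W(\mu)$. For $u\in U$ and $\varepsilon>0$ put
$$
O(u,\varepsilon)=\big\{F:\ \|F\|<n,\ \operatorname{dist}\big(W(\mu)u,V(\A_F)\big)<\varepsilon\big\}.
$$

This set is open. Indeed, if it contains $F_0$, then $\|W(\mu)u-P_{F_0}x\|<\varepsilon$ for some $x$, where $P_{F_0}$ is the Riesz projection of $\A_{F_0}$ defined by some circle. By (\ref{eq:fb}), applied to $\A_{F_0}$ and $F-F_0$, the projection $P_F$ defined by the same circle is continuous in $F$ near $F_0$.

The set is also dense in the ball. Given $F_0$, put $u'=(I-F_0W(\mu))u$. Then $W(\mu)u=W_{F_0}(\mu)u'$ lies in the closed attainable subspace of the single-input system $(\A_{F_0},\B u')$. By Step 1 there are arbitrarily small $f\in X^*$ with $W(\mu)u\in V(\A_{F_0+u'\otimes f})$.

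We intersect the sets $O(u,1/k)$ over $k\in\mathbb N$ and over a countable dense set of $u$. For $F$ in the intersection, $V(\A_F)$ contains the range of $W_F(\mu)$. It is invariant under $G_F(\lambda)$, so by (\ref{eq:res}) it contains the ranges of all $W_F(\lambda)$, and hence $\R$. For a real system the same argument applies with real $u$, $F_0$ and $f$.
\end{proof}

\begin{corollary}\label{cor:crit}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{itemize}
\item[\rm(a)] the system is completable if and only if $\R+V(\A)$ is dense in $X$, and then $V(\A_F)=X$ for generic $F$;
\item[\rm(b)] it is approximately controllable if and only if it is spectrally controllable and completable;
\item[\rm(c)] if it is completely stabilizable and completable, then it is approximately controllable.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) is immediate, and (b) follows from (a) and Lemma~\ref{lem:inv}. If a pair $(A_P,B_P)$ is not controllable, then $A_P$ has a left eigenvector $\psi$ with $\psi B_P=0$. If $\lambda$ is its eigenvalue, then $\psi Px(t)=\e^{\lambda t}\psi Px(0)$ along every trajectory. This excludes complete stabilizability, so (c) follows from (b).
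\end{proof}

The proof of Lemma~\ref{lem:inv} only uses that the difference of the two resolvents maps $X$ into $\R$. Thus unbounded feedbacks which have this property and preserve (D) cannot complete any further systems.

For the next corollary recall Heymann's lemma \cite{Heymann}: if a pair of matrices $(A,B)$ is controllable and $b=Bu_0\ne0$, then $(A+BK,b)$ is controllable for some $K$.

\begin{corollary}\label{cor:heymann}
Let a system satisfying the assumptions of Theorem~\ref{thm:main} be approximately controllable, and let $\B u_0\neq0$. Then for generic $F$ the eigenvalues of $\A_F$ are algebraically simple, its eigenvectors are complete, and the single-input system $(\A_F,\B u_0)$ is approximately controllable.
\end{corollary}

\begin{proof}
Let $E_j$ be the set of $F$ such that every eigenvalue of $\A_F$ in the disc $|\lambda|\le j$ is simple and is a pole of $W_F(\cdot)u_0$. It is open, since Riesz projections and residues depend continuously on $F$. To prove density, we approximate a given feedback, which we absorb into $\A$.

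By Proposition~\ref{prop:ext}(a) and (c), applied to the nonzero function $W(\cdot)u_0$, this function has a pole after an arbitrarily small feedback $u_0\otimes f$. We absorb this feedback too. Let $P$ be the Riesz projection for that pole and all eigenvalues in the disc. The pair $(A_P,B_P)$ is controllable and $b=B_Pu_0\ne0$. By Heymann's lemma and pole assignment, there is $K$ such that $(A_P+B_PK,b)$ is controllable and $A_P+B_PK$ has simple spectrum. These two conditions say that certain polynomials in $K$ do not vanish, so $K$ can be taken arbitrarily small.

For $F=KP$ the closed-loop system is block triangular, and its restriction to $\ker P$ is unchanged. Its eigenvalues in the disc are therefore simple eigenvalues of $A_P+B_PK$, and they are poles of $PW_F(\lambda)u_0=(\lambda I-A_P-B_PK)^{-1}b$. Thus $E_j$ is dense.

A generic $F$ lies in all $E_j$ and satisfies $V(\A_F)=X$. The residues of $W_F(\cdot)u_0$ then form a complete set of eigenvectors, and they belong to the closed attainable subspace of $(\A_F,\B u_0)$.
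\end{proof}

For a compact operator $T$, let $V(T)$ denote the closed span of the generalized eigenvectors which correspond to nonzero eigenvalues.

\begin{corollary}\label{cor:compact}
Let $T$ be a compact operator in a complex Banach space $X$. There is an operator $K$ of rank at most $m$ with $V(T+K)=X$ if and only if there are $b_1,\dots,b_m\in X$ such that $V(T)$ and the vectors $T^kb_i$, $k\ge0$, span a dense subspace. In that case $\|K\|$ can be taken arbitrarily small.
\end{corollary}

\begin{proof}
Write $K=BF$, where $B:\CC^m\to X$ has the columns $b_i$. Let $\R$ be the closed span of the vectors $T^kb_i$, and put $W(z)=z(I-zT)^{-1}B$. Then $W(0)=0$ and
$$
W_F(z)=z\big(I-z(T+K)\big)^{-1}B,\qquad \big(I-z(T+K)\big)^{-1}-(I-zT)^{-1}=W_F(z)F(I-zT)^{-1}.
$$
The ranges of $W_F(z)$ span $\R$. As in Lemma~\ref{lem:inv}, $\R+V(T+K)$ and $\R+V(T)$ have the same closure. As in Step 1 of the proof of Theorem~\ref{thm:main}, $\R\subset V(T+K)$ for extremal $F$.
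\end{proof}

\begin{remark}
A system without eigenvalues can be completable.
\end{remark}
The complex Airy operator $\A=\mathrm{d}^2/\mathrm{d}s^2+is$ in $L^2(\mathbb R)$ generates a contraction semigroup and has compact resolvent and empty spectrum \cite{Helffer}. Let the control be distributed over an interval $J$, so that $U=L^2(J)$. By Holmgren's theorem, a solution of the adjoint equation which vanishes on $(0,T)\times J$ is zero. Hence $\R=X$, and by Corollary~\ref{cor:heymann} a generic feedback acting in $J$ produces a complete set of eigenvectors.

\begin{remark}
The exceptional feedbacks in Theorem~\ref{thm:main} can be dense.
\end{remark}
The scalar system $\dot z=u$ is approximately controllable in $M_2$. Its bounded feedbacks are $u=az(t)+\int_{-1}^0k(\theta)z(t+\theta)\dd\theta$ with $k\in L^2(-1,0)$. Suppose that $k$ vanishes on $[-1,-1+\varepsilon]$. Then every generalized eigenvector, regarded as a function on $[-1,0]$, satisfies the closed-loop equation on $[-\varepsilon,0]$. This condition defines a proper closed subspace of $M_2$, and such kernels are dense.

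\begin{remark}
Assumption (D) cannot be dropped.
\end{remark}
Let $X$ be the Hardy space $H^2$ in $\Rea s>0$, let $\A$ be multiplication by $-s$, and let $\B u=u/(s+1)$. The function $1/(s+1)$ is outer, so $\R=X$. An eigenvector of $\A_F$ is a multiple of $(s+1)^{-1}(s+\lambda)^{-1}$, where $\Rea\lambda>0$ and $\lambda$ is a zero of
$$
d_F(\lambda)=1-\frac{f(\lambda)-f(1)}{1-\lambda},\qquad f(\lambda)=F\big((s+\lambda)^{-1}\big).
$$
Since $f\in H^2$, these zeros, counted with multiplicities, satisfy the Blaschke condition. Let $\Theta$ be the Blaschke product formed from their conjugates and the point $1$. All generalized eigenvectors are orthogonal to $\Theta H^2$, so the system is not completable.

\section{Random feedbacks and the moment problem}\label{sec:moment}

Theorem~\ref{thm:main} is proved by a category argument and gives no expansion in eigenvectors. We obtain an explicit feedback and an expansion under the following assumption, which implies (D):
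\begin{itemize}
\item[(S)] $X$ is a Hilbert space, $U=\CC^m$, $\B$ is admissible and injective, and for a regular point $\mu$ and an integer $p\ge1$ the singular values of the resolvent satisfy $s_k(G(\mu))=O(k^{-1/p})$.
\end{itemize}
Injectivity of $\B$ is achieved by discarding redundant inputs. The system (\ref{eq:delay}) then satisfies (S) with $p=1$, since $\Dom(\A)$ embeds into $\CC^n\times W^{1,2}(-1,0;\CC^n)$.

By orthogonalization we choose an orthonormal basis $\{e_k\}$ such that, for every $n\ge0$, the span of $e_1,\dots,e_{m+n}$ contains the range of $W(\mu)$ and the first $n$ left singular vectors of $G(\mu)$. Let $\xi_k$ be independent standard complex Gaussian vectors in $\CC^m$. For $\delta>0$ put
\begin{equation}\label{eq:gauss}
Fx=\delta\sum_{k\ge1}\frac{\langle x,e_k\rangle}{k}\,\xi_k.
\end{equation}
Then $\mathbb E\|F\|^2\le2m\delta^2$, so $F$ is almost surely bounded.

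\begin{theorem}\label{thm:random}
Assume {\rm(S)}, let $F$ be given by (\ref{eq:gauss}), and put $q=2p+2$. Almost surely the following assertions hold.
\begin{itemize}
\item[\rm(a)] The poles $\lambda_k$ of $W_F$ are simple. The residue $\rho_k$ at $\lambda_k$ has rank one, and its range is spanned by an eigenvector of $\A_F$. With a random constant $C$,
\begin{equation}\label{eq:rho}
\|\rho_k\|\le C(1+|\lambda_k|)^{p+3/2},\qquad\sum_k(1+|\lambda_k|)^{-p-1/2}<\infty.
\end{equation}
\item[\rm(b)] For every regular point $\nu$ of $\A_F$, every $T>0$ and every $v\in L^2(0,T;\CC^m)$,
\begin{equation}\label{eq:exp}
G_F(\nu)^q\,\Phi^F_Tv=\sum_k(\nu-\lambda_k)^{-q}\rho_k\int_0^T\e^{\lambda_kt}v(t)\dd t.
\end{equation}
If $v\in C_c^\infty(0,T;\CC^m)$, then $\Phi_T^Fv=\sum_k\rho_k\int_0^T\e^{\lambda_kt}v(t)\dd t$. Both series converge absolutely. In particular, (\ref{eq:main}) holds.
\item[\rm(c)] If the system is spectrally controllable, then the $\lambda_k$ are all the eigenvalues of $\A_F$, and they are algebraically simple.
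\end{itemize}
\end{theorem}

\begin{proof}
{\em Step 1.} Define $D\in\Lin(X,X)$ by $De_k=e_k/k$. Let $\lambda$ be a regular point of $\A$ and $w=W(\lambda)u$. By (\ref{eq:res}), $w=W(\mu)u+(\mu-\lambda)G(\mu)w$. Hence the component of $w$ orthogonal to $e_1,\dots,e_{m+n}$ has norm at most $|\lambda-\mu|\,s_{n+1}(G(\mu))\|w\|$. This is at most $\|w\|/2$ for some $n=O((1+|\lambda|)^p)$, and then $\|w\|\le2(m+n)\|Dw\|$. Thus
\begin{equation}\label{eq:kappa}
\|W(\lambda)u\|\le\kappa(\lambda)\|DW(\lambda)u\|,\qquad\kappa(\lambda)=C(1+|\lambda|)^p.
\end{equation}

Write $DW(\lambda)=YZ$, where $Y:\CC^m\to X$ is an isometry and $Z$ is an invertible matrix. Then $FW(\lambda)=\delta\Gamma Z$, where the $m\times m$ matrix $\Gamma=\sum_k\langle Y\,\cdot\,,e_k\rangle\xi_k$ has independent standard complex Gaussian entries. So $DW_F(\lambda)=YM^{-1}$ with $M=Z^{-1}-\delta\Gamma$. By (\ref{eq:kappa}), $s_i(W_F(\lambda))\le\kappa(\lambda)s_i(M^{-1})$ for all $i$.

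Suppose that $s_1(M^{-1})>1/\varepsilon$. Then $\|aM\|<\varepsilon$ for a unit row vector $a$, so some row of $M$ is within $\sqrt m\,\varepsilon$ of the span of the others. Conditioning on the other rows, we see that for a given row this has probability at most $m\varepsilon^2/\delta^2$. If $m\ge2$ and $s_2(M^{-1})>1/\varepsilon$, we can take $a$ with last coordinate zero. Then one of the first $m-1$ rows is within $\sqrt m\,\varepsilon$ of the span of the remaining $m-2$ of them. This span has codimension at least two, so for a given row the probability is at most $(m\varepsilon^2/\delta^2)^2$. Consequently, for $t>0$,
\begin{equation}\label{eq:tail}
\mathbb P\big\{\|W_F(\lambda)\|>t\big\}\le C\kappa(\lambda)^2t^{-2},\qquad\mathbb P\big\{s_2(W_F(\lambda))>t\big\}\le C\kappa(\lambda)^4t^{-4}.
\end{equation}

{\em Step 2.} We pass from (\ref{eq:tail}) to the residues as in \cite{BKMS}. Let $\sigma$ be the area measure and
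$$
J(t)=t^2\int_{\{\lambda:\,\|W_F(\lambda)\|>t\}}(1+|\lambda|)^{-2p-3}\dd\sigma(\lambda).
$$
By (\ref{eq:tail}), $\mathbb EJ(t)$ is bounded. By Fatou's lemma, $\liminf J(t)<\infty$ almost surely as $t\to\infty$ through the integers. Near a pole of order $l$ with leading coefficient $\rho$, the domain of integration contains a disc of radius $(1+o(1))(\|\rho\|/t)^{1/l}$. Therefore $l=1$ for every pole, and
$$
\pi\sum_k\|\rho_k\|^2(1+|\lambda_k|)^{-2p-3}\le\liminf J(t)<\infty.
$$
In the same way, the second bound in (\ref{eq:tail}) shows that almost surely
$$
\liminf_{t\to\infty}\ t^2\sigma\big\{\lambda:\ |\lambda|<n,\ s_2(W_F(\lambda))>t\big\}=0\qquad\mbox{for all }n\in\mathbb N.
$$
A residue of rank at least two would make this limit positive for some $n$.

Taking residues in (\ref{eq:res}) for the closed loop, we get $\rho_k=(\nu-\lambda_k)G_F(\nu)\rho_k$. Thus the range of $\rho_k$ is spanned by an eigenvector with eigenvalue $\lambda_k$. For large $\nu$ the difference $G_F(\nu)-G(\nu)$ has finite rank, so $s_k(G_F(\nu))=O(k^{-1/p})$. Weyl's inequality between eigenvalues and singular values \cite{GK} gives the convergence of the series in (\ref{eq:rho}). This proves (a).

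{\em Step 3.} By (\ref{eq:tail}), $\mathbb E\|W_F(\lambda)\|\le C\kappa(\lambda)$. So $\|W_F(\lambda)\|(1+|\lambda|)^{-p-3}$ is almost surely integrable over $\CC$. There are then radii $r\to\infty$ along which
$$
\int_{|\lambda|=r}\|W_F(\lambda)\|\,|\mathrm d\lambda|=o(r^{p+2}).
$$
We apply the residue theorem to $(\nu-\lambda)^{-q}W_F(\lambda)$ on these circles. Near $\nu$ we have $W_F(\lambda)=\sum_{i\ge0}(\nu-\lambda)^iG_F(\nu)^iW_F(\nu)$. Hence
$$
G_F(\nu)^{q-1}W_F(\nu)=\sum_k(\nu-\lambda_k)^{-q}\rho_k,
$$
and the series converges absolutely by (\ref{eq:rho}). We insert it into
$$
G_F(\nu)^q\,\Phi_T^Fv=\int_0^T\e^{\A_Ft}G_F(\nu)^{q-1}W_F(\nu)v(t)\dd t.
$$
Since $\e^{\A_Ft}\rho_k=\e^{\lambda_kt}\rho_k$ and $\Rea\lambda_k$ is bounded above, this gives (\ref{eq:exp}).

For $v\in C_c^\infty$, integration by parts shows that $\Phi_T^Fv=G_F(\nu)^q\,\Phi^F_T\big((\nu+\mathrm d/\mathrm dt)^qv\big)$. Applying (\ref{eq:exp}) and integrating by parts in each term, we get the second expansion. Such $v$ are dense in $L^2$, so $\R\subset V(\A_F)$. This proves (b).

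{\em Step 4.} Let the system be spectrally controllable, and let $P$ be the Riesz projection of $\A_F$ at an eigenvalue. By Lemma~\ref{lem:inv} and (\ref{eq:proj}), $PX=P\R$ is spanned by the values of the principal part of $W_F$ at this point. So the eigenvalue is a pole of $W_F$, and $\dim PX=1$ by (a).
\end{proof}

We call the system \emph{exactly null controllable from smooth states} if it is exactly null controllable from $\Dom(\A^j)$ at time $T$ for some $j$ and $T$. Some smoothness is natural here, because neutral systems (\ref{eq:delay}) with $\det A_{-1}\ne0$ can only be steered to zero from $\Dom(\A)$, see \cite{RS,BRS}. If $\e^{\A t}X\subset\Dom(\A)$ for some $t$, the notion coincides with exact null controllability from $X$ at some time. This is the case for analytic semigroups and for retarded systems with point delays.

\begin{lemma}\label{lem:smooth}
If the system (\ref{eq:sys}) is exactly null controllable from $\Dom(\A^j)$ at time $T$, then for all $F\in\Lin(X,U)$ and $\varepsilon>0$ the closed-loop system is exactly null controllable from $\Dom(\A_F^j)$ at time $T+\varepsilon$.
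\end{lemma}

\begin{proof}
Let $x_0\in\Dom(\A_F^j)$. The function $y(t)=\e^{\A_Ft}x_0$ is of class $C^j$. Take a smooth function $\chi$ equal to $1$ near $0$ and to $0$ near $\varepsilon$. Then $\chi y$ solves (\ref{eq:sys}) with the control $\chi Fy$ and the additional forcing term $\chi'y$, and it vanishes at time $\varepsilon$. So the control $\chi Fy$ alone steers $x_0$ to
$$
-\int_0^\varepsilon\e^{\A(\varepsilon-t)}\chi'(t)y(t)\dd t.
$$
Integrating by parts $j$ times, we see that this state lies in $\Dom(\A^j)$. We steer it to zero in time $T$. The resulting trajectory solves the closed-loop system with $v=u-Fx$.
\end{proof}

Suppose now that the system is spectrally controllable and that $F$ has the properties listed in Theorem~\ref{thm:random}. We write the Riesz projection of $\A_F$ and the residue of $W_F$ at $\lambda_k$ as
$$
P_k=\langle\,\cdot\,,\psi_k\rangle\varphi_k,\qquad\rho_k=\langle\,\cdot\,,\eta_k\rangle\varphi_k,\qquad\|\eta_k\|=1.
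$$
Here $\varphi_k$ and $\psi_k$ are eigenvectors of $\A_F$ and $\A_F^*$, and $\|\varphi_k\|=\|\rho_k\|$. For bounded $\B$ one has $\eta_k=\B^*\psi_k$. By (\ref{eq:exp}), the equation $\Phi_T^Fv=y$ leads to the moment problem
\begin{equation}\label{eq:moment}
\int_0^T\e^{\lambda_kt}\langle v(t),\eta_k\rangle\dd t=\langle y,\psi_k\rangle\qquad\mbox{for all }k.
\end{equation}

\begin{theorem}\label{thm:null}
Assume {\rm(S)}. For almost every feedback (\ref{eq:gauss}) the following is true. The system (\ref{eq:sys}) is exactly null controllable from smooth states if and only if it is spectrally controllable and there are $T,a,C>0$ such that
\begin{itemize}
\item[\rm(i)] $\e^{\A_FT}X\subset V(\A_F)$;
\item[\rm(ii)] $\|\psi_k\|\le C(1+|\lambda_k|)^a\,\e^{-T\Rea\lambda_k}$ for all $k$;
\item[\rm(iii)] the family $\{\e^{\overline{\lambda}_kt}\eta_k\}$ has a biorthogonal family $\{h_k\}$ in $L^2(0,T;\CC^m)$ with $\|h_k\|\le C(1+|\lambda_k|)^a\,\e^{-T\Rea\lambda_k}$ for all $k$.
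\end{itemize}
For a completable system condition {\rm(i)} holds automatically. Under these conditions, for an integer $j\ge2a+2p+2$ and $x_0\in\Dom(\A_F^j)$, the series
\begin{equation}\label{eq:control}
v=\sum_k\e^{2\lambda_kT}\langle x_0,\psi_k\rangle h_k
\end{equation}
converges absolutely in $L^2(0,T;\CC^m)$, and $\e^{2\A_FT}x_0=\Phi_T^Fv$.
\end{theorem}

\begin{proof}
Fix $F$ with the properties in Theorem~\ref{thm:random}, and a regular point $\nu$ of $\A_F$. If the system is completable, then $V(\A_F)=X$ by (\ref{eq:main}) and Corollary~\ref{cor:crit}(a), so (i) holds.

{\em Step 1.} Assume null controllability from smooth states. By Lemma~\ref{lem:smooth}, for some $j$ and $T$ the range of $\e^{\A_FT}G_F(\nu)^j$ is contained in that of $\Phi^F_T$. By Douglas' factorization lemma \cite{Douglas} there is a bounded operator $L$ with
\begin{equation}\label{eq:douglas}
\e^{\A_FT}G_F(\nu)^j=\Phi_T^FL.
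\end{equation}
The left-hand side maps each generalized eigenspace onto itself. Hence $V(\A_F)\subset\R$, which is spectral controllability. Since $\R\subset V(\A_F)$ and $G_F(\nu)^j$ has dense range, (i) follows too.

Apply (\ref{eq:douglas}) to $\psi_k$ and take the inner product with $\psi_k$. By (\ref{eq:moment}),
$$
\e^{T\Rea\lambda_k}|\nu-\lambda_k|^{-j}\|\psi_k\|^2\le C\|L\psi_k\|\le C\|L\|\,\|\psi_k\|,
$$
which is (ii). The functions $h_k=\e^{-\lambda_kT}(\nu-\lambda_k)^jL\varphi_k$ satisfy $\Phi^F_Th_k=\varphi_k$. By (\ref{eq:moment}) they form a biorthogonal family, and the bound in (iii) follows from (\ref{eq:rho}).

{\em Step 2.} Conversely, assume spectral controllability and (i)--(iii), and let $j\ge2a+2p+2$. By (\ref{eq:rho}) and (ii),
$$
\|P_k\|=\|\rho_k\|\,\|\psi_k\|\le C(1+|\lambda_k|)^{a+p+3/2}\e^{-T\Rea\lambda_k}.
$$
So the series $\sum_k\e^{\lambda_kT}(\nu-\lambda_k)^{-j}P_k$ converges in operator norm. Its sum agrees with $\e^{\A_FT}G_F(\nu)^j$ on each $\varphi_k$, and hence on $V(\A_F)$. Let $x_0=G_F(\nu)^jy$. By (i) we may apply this equality to $\e^{\A_FT}y$, and we get
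\begin{equation}\label{eq:free}
\e^{2\A_FT}x_0=\sum_k\e^{2\lambda_kT}\langle x_0,\psi_k\rangle\varphi_k.
\end{equation}

{\em Step 3.} By (ii) and (iii), the $k$-th term of (\ref{eq:control}) has norm at most $C\|y\|(1+|\lambda_k|)^{2a-j}$, which is summable by (\ref{eq:rho}). By (\ref{eq:exp}) and biorthogonality,
$$
G_F(\nu)^q\,\Phi_T^Fh_k=(\nu-\lambda_k)^{-q}\varphi_k=G_F(\nu)^q\varphi_k,
$$
so $\Phi_T^Fh_k=\varphi_k$. Comparing (\ref{eq:control}) with (\ref{eq:free}), we obtain $\e^{2\A_FT}x_0=\Phi^F_Tv$. Thus the closed-loop system is exactly null controllable from $\Dom(\A_F^j)$ at time $2T$. Lemma~\ref{lem:smooth}, applied with the feedback $-F$, transfers this to (\ref{eq:sys}).
\end{proof}

\begin{remark}
Let $T_0$ be the infimum of the times of exact null controllability from smooth states, and let $T_1$ be the infimum of those $T$ for which (i)--(iii) hold with some $a$ and $C$. The proof gives $T_1\le T_0\le2T_1$.
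\end{remark}

\begin{remark}
In \cite{BRS} the passage from the moment problem back to the steering condition uses completeness of the adjoint eigenvectors $\psi_k$. Theorem~\ref{thm:main} does not assert this, and the expansion (\ref{eq:exp}) takes its place. The feedback (\ref{eq:gauss}) is complex, but in Theorem~\ref{thm:null} it is only a tool: a real system is null controllable if and only if its complexification is.
\end{remark}

\end{document}
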